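\documentclass[final,a4paper]{siamltex}
\usepackage{amsmath,amssymb,changepage,algorithm,algorithmic}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\tE{\widetilde{\mathcal{E}}}
\def\tQ{\widetilde{Q}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cD{\mathcal{D}}
\def\sgn{\mathrm{sgn}}
\def\spn{\mathrm{span}}

\title{Exact Least Squares Decoding of 1-Bit Compressive Samples in $\log\log m$ Newton Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-regularized least squares decoder $x_\lambda$ for 1-bit compressive sensing can be computed by the primal dual active set method (PDAS), an undamped Newton method. PDAS can cycle, yet in practice it stops at the exact minimizer after a few steps. We determine the number of steps for a standard Gaussian $m\times n$ matrix with $m\le n\le Km$ and $\lambda\ge 1/(K\sqrt m)$. The signal, the noise level and the flip probability are arbitrary. If $\|x_\lambda\|_0/m$ is bounded below $1/2$, then with high probability PDAS reaches $x_\lambda$ exactly in $\mathcal O(\log\log m)$ steps from every point of a ball whose radius does not shrink with the dimension. Above $1/2$ no such ball exists, and one scalar weight in the active set rule restores it. With continuation, $\mathcal O(\log\log m)$ least squares solves suffice in total, starting from zero. The bound is sharp: for $\lambda\asymp m^{-1/2}$ and fixed $\rho$ close to one, passing from $x_{\lambda/\rho}$ to $x_\lambda$ takes $\log_{3/2}\log m+\mathcal O(1)$ steps. For sparse signals and the usual choice of $\lambda$, the upper bound holds for every $n\ge m$.
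\end{abstract}

\section{Introduction}
In 1-bit compressive sensing (1-bit CS) a signal is recovered from the signs of its linear measurements \cite{BB}. Huang, Jiao, Lu and Zhu \cite{HJLZ} showed that $\ell_1$-regularized least squares is an accurate decoder under noise and sign flips; see also \cite{PV,TAH}. They compute it by PDAS along a geometric grid of penalties, with a single Newton step per grid point. This choice is motivated by a one-step convergence theorem, which applies only when the starting point already determines the optimal active set. It leaves open whether such a scheme finds the minimizer, and how fast. We answer both questions for isotropic Gaussian measurements.

\subsection{Previous work}
PDAS is a semismooth Newton method \cite{HIK}, closely related to block principal pivoting \cite{JP}. Iteration counts that hardly depend on the dimension have been reported for three decades \cite{JP,KR,SS}. On the other hand, the method can cycle on strictly convex problems in three variables \cite{CHR}; see also \cite{BG}. Global convergence is known for M-matrices and under conditions of diagonal dominance type \cite{HIK,KR}. For sparse recovery, PDAS with continuation has been analyzed under restricted isometry and coherence conditions \cite{FJL,SNAP}. Proximal gradient homotopy converges linearly under restricted eigenvalue conditions \cite{XZ}. Exact path following is exponential in the worst case \cite{MY} and polynomial in smoothed analysis \cite{LS}. We know of no earlier result that gives the growth rate of the number of PDAS steps on a random problem.

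\subsection{1-bit CS setting}
We observe
\begin{equation}\label{model}
y=\eta\odot\mathrm{sign}(\Psi x^*+\epsilon).
\end{equation}
Here $\Psi\in\R^{m\times n}$ has iid $\mathcal N(0,1)$ entries, $\|x^*\|_2=1$, $\epsilon\sim\mathcal N(0,\sigma^2I)$, and the $\eta_i$ are iid signs with $\P[\eta_i=1]=q$. The three random objects are independent, and $x^*$, $\sigma\ge0$, $q\in[0,1]$ are arbitrary. The decoder is
\begin{equation}\label{lasso}
x_\lambda=\arg\min_x\ \frac1{2m}\|y-\Psi x\|_2^2+\lambda\|x\|_1 .
\end{equation}
Almost surely it is unique, continuous in $\lambda>0$, and has at most $m$ nonzero entries \cite{Tib}. Put $\sgn_\lambda(t)=\mathrm{sign}(t)\mathbf 1_{|t|>\lambda}$, acting entrywise. Algorithm \ref{alg1} is one step of PDAS with a weight $\gamma$. The method of \cite{FJL,HJLZ} is the case $\gamma=1$.

\begin{algorithm}[h]
\caption{One PDAS step at penalty $\lambda$: $x\mapsto x^+$}\label{alg1}
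\begin{algorithmic}[1]
\STATE Set $d=\Psi^\top(y-\Psi x)/m$, $\pi=\sgn_\lambda(\gamma x+d)$ and $\mathcal A=\mathrm{supp}\,\pi$.
\STATE Set $x^+=0$ off $\mathcal A$ and solve $\Psi_{\mathcal A}^\top\Psi_{\mathcal A}x^+_{\mathcal A}=\Psi_{\mathcal A}^\top y-m\lambda\pi_{\mathcal A}$.
\end{algorithmic}
\end{algorithm}

Fix $K\ge1$, $\delta\in(0,1/4]$ and $D\ge1$. Unless stated otherwise we assume
\begin{equation}\label{standing}
m\le n\le Km,\qquad \lambda\ge \frac1{K\sqrt m},\qquad \delta\le\gamma\le1 .
\end{equation}
We call $\lambda$ \emph{subcritical} if $\|x_\lambda\|_0\le(1-\gamma/2-\delta)m$, and \emph{supercritical} if $\|x_\lambda\|_0\ge(1-\gamma/2+\delta)m$.

\subsection{Contributions}
(1) For subcritical $\lambda$, PDAS terminates in $\mathcal O(\log\log m)$ steps from every point within a constant distance of $x_\lambda$. For supercritical $\lambda$ it cycles from a point at distance $\mathcal O(m^{-1/2})$ (Theorem \ref{local}).
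\begin{adjustwidth}{1cm}{1cm}
\textit{For $\gamma=1$, the threshold for a dimension-free basin of attraction is $\|x_\lambda\|_0=m/2$.}
\end{adjustwidth}

(2) Continuation with a dimension-free ratio and one step per grid point never leaves this basin (Theorem \ref{global} and Corollary \ref{cor}).
\begin{adjustwidth}{1cm}{1cm}
\textit{Starting from zero, the exact minimizer of \eqref{lasso} is obtained from $\mathcal O(\log\log m)$ least squares problems, whether or not the signal is sparse.}
\end{adjustwidth}

(3) We find the number of steps between two grid points up to an additive constant (Theorem \ref{sharp}).
\begin{adjustwidth}{1cm}{1cm}
\textit{In high dimension PDAS converges with order exactly $3/2$, and a warm start costs $\log_{3/2}\log m+\mathcal O(1)$ steps.}
\end{adjustwidth}

\subsection{Notation and organization}
We write $\|\cdot\|$ for the Euclidean and operator norms. For $S\subset[n]$, $\R^S$ is the space of vectors supported on $S$ and $P_S$ is the projection onto it. Subvectors and submatrices are $v_S$ and $Q_{ST}$. Positive constants $c,C$ depend only on $K,\delta,D$, and $a\asymp b$ means $cb\le a\le Cb$. We take $m$ large. An event holds with overwhelming probability (w.o.p.) if it fails with probability at most $C\exp(-m^c)$. To \emph{tilt} a law by $F\ge0$ is to multiply it by $F$ and renormalize. Finally, $\mathbb W_{m'}$ is the law of $W^\top W$, where $W\in\R^{m'\times n}$ has iid $\mathcal N(0,1/m)$ entries.

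Section 2 gives the law of the design conditionally on the decoder. Section 3 contains the upper bounds and the threshold, Section 4 the exact count, and Section 5 some open problems. Longer proofs are in the appendices.

\section{The design given the decoder}
Let $c_*=\mathbb E[y_1(\Psi x^*)_1]$. Then $c_*^2\le2/\pi$, so $\sigma_*^2:=1-c_*^2$ is bounded below. We compare \eqref{model} with the linear model
\begin{equation}\label{lin}
y=c_*\Psi x^*+\sigma_*G,\qquad G\sim\mathcal N(0,I)\text{ independent of }\Psi .
\end{equation}
The two models give the same asymptotic estimation error \cite{TAH}. We need a comparison for arbitrary events.

\begin{lemma}\label{transfer}
Let $O$ be a Haar orthogonal matrix and $a$ be uniform on $[1-1/(mn),1]$, independent of each other and of the data. For every Borel set $\mathcal B$,
\[
\P_{\eqref{model}}[(aO\Psi,Oy/a)\in\mathcal B]\le Cm^{-D}+m^{C}\,\P_{\eqref{lin}}[(\Psi,y)\in\mathcal B].
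\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:law}.
\end{proof}

This change of data divides $x_\lambda$ by $a^2$. It does the same to the PDAS iterates if $\gamma$ is replaced by $a^2\gamma$. So it suffices to prove our theorems in model \eqref{lin}, for every $D$ and $\delta$, on an event that works for all $\gamma\in[\delta,1]$ at once.

In this section and the appendices we multiply $x$, $d$ and $\lambda$ by $\sqrt m$, and put
\[
A=\Psi/\sqrt m,\qquad Q=A^\top A,\qquad \alpha=\sqrt m\lambda\ge1/K,\qquad \beta=c_*\sqrt m\,x^* .
\]
Let $\hat x$ minimize $\frac12\|y-Ax\|^2+\alpha\|x\|_1$ and let $S$ be its support. Define
\[
\hat r=y-A\hat x,\quad \hat d=A^\top\hat r,\quad \hat z=\hat x+\hat d,\quad h=\hat x-\beta,\quad \xi_i=\big||\hat z_i|-\alpha\big| .
\]
We call $\xi_i$ the \emph{margin} of coordinate $i$. Soft thresholding recovers $\hat x,\hat d,S,h$ from $\hat z$. For a general $z$, the symbols $x,d,S,h$ are defined in the same way.

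\begin{theorem}\label{law}
In model \eqref{lin}, the pair $(\hat z,\hat r)$ has on $\{|S|\le m\}$ a density proportional to
\begin{equation}\label{dens}
\frac{m^{m-|S|}}{(m-|S|)!}\;B\;\|r\|^{-n}\exp(-\Phi),
\end{equation}
where, with $\Gamma=(I+hh^\top/(m\sigma_*^2))^{-1}$,
\begin{align*}
B&=\det(\Gamma_{SS})\Big(m-|S|+m\,d_S^\top(\Gamma_{SS})^{-1}d_S/\|r\|^2\Big),\\
\Phi&=\frac{m\|d\|^2}{2\|r\|^2}+\frac{(\|r\|^2+d^\top h)^2}{2\sigma_*^2\|r\|^2}+\frac{m-1}2\log\Big(1+\frac{\|h\|^2}{m\sigma_*^2}\Big).
\end{align*}
Given $(\hat z,\hat r)=(z,r)$, the matrix $Q$ is distributed as $dd^\top/\|r\|^2+\Gamma^{1/2}\tQ\Gamma^{1/2}$, where $\tQ$ has law $\mathbb W_{m-1}$ tilted by $\det Q_{SS}$.
\end{theorem}

\begin{lemma}\label{margins}
In model \eqref{lin} the following hold w.o.p., with constants independent of $\delta$.

{\rm(a)} $|S|\le(1-c)m$.

{\rm(b)} $\#\{i:\xi_i\le t\}\le Cmt$ for all $t\ge m^{-1/2}$.

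{\rm(c)} $\|h_T\|^2\le C|T|(\alpha^2+\log(3n/|T|))$ for all $T$ with $|T|\ge\sqrt m$.

{\rm(d)} For fixed intervals $J_i\subset[-M,M]$ of length $t\ge m^{-1/2}$, we have $\#\{i:|\beta_i|\le2,\ \hat z_i\in J_i\}\ge c_Mmt$.

\noindent Moreover, $\min_i\xi_i\ge m^{-D-1}$ with probability at least $1-Cm^{-D}$.
\end{lemma}

Next we describe how a least squares solve responds to an error. For a positive semidefinite $Q$ and a set $S$ with $|S|<m$ and $Q_{SS}$ invertible, put $\kappa=1-|S|/m$. To a vector $w$ attach its \emph{field} $f$ and its \emph{forcing} $e$:
\begin{equation}\label{ff}
f=(\kappa I-Q)w,\qquad e=\kappa w-P_Sf .
\end{equation}
Thus $e_S=(Qw)_S$ and $e_{S^c}=\kappa w_{S^c}$. Block elimination gives $f=\cE e$ with the symmetric matrix
\[
\cE=\cE(Q,S)=\begin{pmatrix}\kappa Q_{SS}^{-1}-I&-Q_{SS}^{-1}Q_{SS^c}\\-Q_{S^cS}Q_{SS}^{-1}&I-\kappa^{-1}(Q_{S^cS^c}-Q_{S^cS}Q_{SS}^{-1}Q_{SS^c})\end{pmatrix}.
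\]
If $\|Q\|$, $\|Q_{SS}^{-1}\|$ and $1/\kappa$ are bounded, then $\|\cE\|\le C$ and $\|e\|\asymp\|w\|$. At the optimal support, $\cE$ is small on all small sets, although $Q_{SS}$ may be far from the identity.

\begin{proposition}\label{rip}
In model \eqref{lin}, w.o.p., $\|A\|\le C$, $\|\hat x\|+\|\hat d\|\le C\sqrt m$, and $Q_{S'S'}\succeq cI$ whenever $|S'\setminus S|\le cm$. Moreover $\cE=\cE(Q,S)$ satisfies
\[
\|\cE_{TT}\|\le C(|T|/m)^{1/5}\qquad\text{for all $T$ with }|T|\ge\sqrt m .
\]
\end{proposition}
\begin{proof}
The last three results are proved in Appendix \ref{app:law}.
\end{proof}

\section{Exact termination of PDAS}
\subsection{A dimension-free basin of attraction}

\begin{theorem}\label{local}
There is $c_0>0$ such that, under \eqref{model} and \eqref{standing}, the following hold with probability at least $1-Cm^{-D}$.

{\rm(i)} Let $\lambda$ be subcritical. From every $x^0$ with $R:=\|x^0-x_\lambda\|\le c_0\lambda\sqrt m$, all PDAS steps are well defined, and $x_\lambda$ is reached within
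\[
C\log\log m+C\log(1+R)
\]
steps. If $R\le m^{-a}$ with $a>0$, then $C_a$ steps suffice.

{\rm(ii)} Let $\lambda$ be supercritical. There is $x^0$ with $\|x^0-x_\lambda\|\le C/\sqrt m$ from which all steps are well defined and $x_\lambda$ is never reached.
\end{theorem}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

\begin{remark}
The radius in (i) is at least $c_0/K$, which is the order of the signal itself. The radius of one-step convergence in \cite[Theorem 4.1]{HJLZ} is the smallest margin. By Lemma \ref{margins}(d) it is at most $1/m$ in the original units when $\lambda\le K/\sqrt m$.
\end{remark}

\subsection{Globalization by continuation}

\begin{algorithm}[h]
\caption{PDASC with one step per grid point}\label{alg2}
\begin{algorithmic}[1]
\STATE Choose $\lambda_0\ge\lambda$ and $\rho\in(0,1)$. Set $x^0=0$.
\STATE For $t=1,2,\dots$, obtain $x^t$ from $x^{t-1}$ by Algorithm \ref{alg1} at penalty $\lambda_t=\max\{\lambda,\rho^t\lambda_0\}$.
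\STATE Stop when $\lambda_t=\lambda$ and $x^t=x^{t-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{global}
There are $c_1,C_0>0$ with the following property. Assume \eqref{model}, \eqref{standing} and $1/m\le1-\rho\le c_1$. Let
\[
\lambda_0=\max\{\lambda,\|\Psi^\top y/m\|_\infty\}\qquad\text{or}\qquad\lambda_0=\max\{\lambda,C_0/\sqrt m\}.
\]
With probability at least $1-Cm^{-D}$, if $\lambda\rho^{-j}$ is subcritical for all integers $j\ge0$, then Algorithm \ref{alg2} reaches $x_\lambda$ within
\[
\frac{\log(\lambda_0/\lambda)}{\log(1/\rho)}+C\log\log m
\]
steps. For the first choice of $\lambda_0$, which is that of {\rm\cite{HJLZ}}, also $\|x^t-x_{\lambda_t}\|\le C(1-\rho)$ for every $t$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

\begin{corollary}\label{cor}
In each case below, $x_\lambda$ is computed exactly from $x^0=0$ in at most $C\log\log m$ steps, with probability at least $1-Cm^{-D}$.

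{\rm(i)} $m\le n\le Km$ and $\lambda\ge1/(K\sqrt m)$, using Algorithm \ref{alg2} with the second choice of $\lambda_0$ and suitable constants $\gamma,\rho$ depending only on $K,D$.

{\rm(ii)} $n\ge m$ is arbitrary, $\|x^*\|_0\le m$ and $\lambda\ge C\sqrt{\log n/m}$, using $\gamma=1$ and no continuation.
\end{corollary}
\begin{proof}
We have $\alpha^2|S|\le\|\hat d\|^2\le\|A\|^2m$. So w.o.p. all penalties above $C/\sqrt m$ satisfy $|S|\le m/4$ and are subcritical.

For (i), take $\gamma=\delta=c/2$ with $c\le1/2$ from Lemma \ref{margins}(a), and $\rho=1-c_1$. The boundedly many remaining grid points are then subcritical too, and $\lambda_0/\lambda\le C$.

For (ii), fix a set $J\supset\mathrm{supp}\,x^*$ of size $m$ and run PDAS on the columns in $J$. This problem has a solution of norm at most $C$, so Theorem \ref{local}(i) applies to $x^0=0$. By Lemma \ref{three}, all residuals $r^k$ of this run have norm at most $C\sqrt m$. They are independent of the other columns $\Psi_i$. Hence $|\Psi_i^\top r^k|/m<\lambda$ for all $i\notin J$ and all $k$, except with probability $Cm^{-D}$. The run on all $n$ columns is then the same run, and its last iterate is $x_\lambda$.
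\end{proof}

\section{The exact number of steps}
\subsection{Matching upper and lower bounds}

\begin{theorem}\label{sharp}
There is $c_2>0$ with the following property. Assume \eqref{model}, \eqref{standing}, $\lambda\le K/\sqrt m$ and $1/m\le1-\rho\le c_2$. Let $k_*$ be the number of PDAS steps at penalty $\lambda$ needed to reach $x_\lambda$ from $x_{\lambda/\rho}$. With probability at least $1-Cm^{-D}$, if $\lambda$ is subcritical, then
\[
\Big|\,k_*-\log_{3/2}\frac{\log m}{\log(1/(1-\rho))}\,\Big|\le C .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

\begin{remark}
The exponent has a simple explanation. If the rescaled error has entries of size $\theta$, then about $m\theta$ coordinates are misclassified, each by about $\theta$. The next forcing has squared norm about $m\theta^3$, and the next solve spreads it over all coordinates, leaving entries of size $\theta^{3/2}$. The difficulty is to show that this spreading persists for a growing number of steps that reuse one matrix.
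\end{remark}

\begin{remark}\label{corr}
The model of \cite{HJLZ} allows a general row covariance $\Sigma$. Theorem \ref{global} cannot hold for all well-conditioned $\Sigma$. Adapting the example of \cite{CHR}, let $q=1$, $\rho\in(1/2,1)$, $t=(1/\rho-1)/2$, and
\[
\Sigma=\mathrm{diag}(H,I),\quad H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\quad \Sigma x^*\propto(1+2t,\,1+t,\,1-3t,\,0,\dots,0)^\top .
\]
The entries of $\Psi^\top\Psi/m$ and $\Psi^\top y/m$ converge uniformly to those of $\Sigma$ and of a positive multiple of $\Sigma x^*$. In the limit, at the first grid point $\lambda_1=\rho\|\Psi^\top y/m\|_\infty$, the first three coordinates of $x/(t\lambda_1)$ run through
\[
0\ \to\ (13,-6,0)/11\ \to\ (-1,0,-2)/3\ \to\ 0 .
\]
All comparisons with the threshold are strict, so PDAS cycles with probability tending to one.
\end{remark}

\subsection{Comparison with related works}
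The analyses in \cite{FJL,SNAP} use near-orthogonality of small sets of columns. Ours allows $\|x_\lambda\|_0$ to be a large fraction of $m$, because only the response matrix $\cE$ has to be small. The linear rates proved for first order methods \cite{XZ} give bounds of order $\log m$ for the accuracy $m^{-C}$ that identifies the support. A PDAS step costs more than a gradient step, so our gain is in the number of steps.

In function spaces, superlinear rates and mesh independence follow from a bound on the measure of the nearly degenerate set together with a smoothing operator \cite{Ulb,HU}. Lemma \ref{margins}(b) is the analogue of that bound, and delocalization replaces smoothing.

The change of variables behind Theorem \ref{law} is related to Zhou's estimator augmentation \cite{Zhou}; we also integrate over the design. The factor $\kappa$ is the degrees-of-freedom correction of the debiased Lasso, and bounds like Lemma \ref{margins}(a) are known \cite{MM,CMW}. Appendix \ref{app:sharp} adapts the conditioning method of \cite{Bol,BM}, in the Wishart form of \cite{BHSW}, from matrix-vector products to linear solves.

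\section{Conclusions}
For isotropic Gaussian measurements, one PDAS step per grid point is enough to follow the solution path, and exact termination takes order $\log\log m$ further steps. We have not tracked the constants, so the theorems do not certify a particular ratio such as $\rho=0.95$.

Three questions remain. Which correlated or non-Gaussian designs obey the same law? Remark \ref{corr} shows that some condition is needed. In the supercritical case, does the warm start $x_{\lambda/\rho}$ itself lead to a cycle? Is the order still $3/2$ for nonconvex penalties?

\appendix
\section{Preliminaries}
We use standard bounds for $\chi^2$ variables, nets and extreme singular values of Gaussian matrices \cite{Ver} without comment.

Say that $Q$ is of \emph{Wishart type relative to a subspace $\cV$} if $Q=Z+L\tQ L$, where:
\begin{itemize}
\item $Z\succeq0$ and $0\preceq L\preceq I$ are deterministic, and the ranges of $Z$ and $I-L$ lie in $\cV$;
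\item $\tQ=W^\top W$ has law $\mathbb W_{m'}$ tilted by a product $F$ of determinants $\det Q_{S'S'}$ with $|S'|\le(1-c)m$;
\item $\dim\cV$, $m-m'$ and the number of determinants are at most $3\log m$.
\end{itemize}
When this describes a conditional law, we realize $\tQ$ on an enlarged probability space.

\begin{lemma}\label{tilt}
An event of $\mathbb W_{m'}$-probability $p$ has tilted probability at most $\exp(C\log^3m)\sqrt p$.
\end{lemma}
\begin{proof}
Work under $\mathbb W_{m'}$. Consider one factor $X=\det Q_{S'S'}$. On $U=\R^{S'}\cap\cV^\perp$ we have $Z=0$ and $L=I$. Let the columns of $V$ be an orthonormal basis of $\R^{S'}\ominus U$, and let $P$ project onto $(WU)^\perp$. Then
\[
X=\det(W|_U^\top W|_U)\cdot\det\big(V^\top ZV+(WLV)^\top P\,WLV\big).
\]
The columns of $LV$ are orthogonal to $U$, so the two factors are independent. The first is a product of at most $m$ independent scaled $\chi^2$ variables, each with at least $cm$ degrees of freedom. Its $L^j$ norm is therefore at most $\exp(Cj)$ times its geometric mean. The second has the law of a Gaussian polynomial $Y\ge0$ of degree at most $l=6\log m$. Hypercontractivity gives $\|Y\|_{L^j}\le j^{l/2}\|Y\|_{L^2}$ for $j\ge2$, and \cite{CW} gives $\P[Y\le u\|Y\|_{L^2}]\le Clu^{1/l}$. Hence $\|X\|_{L^j}\le\exp(C\log^2m+\mathbb E\log X)$ for $j\le6\log m$. H\"older's and Jensen's inequalities now give $\|F\|_{L^2}\le\exp(C\log^3m)\,\mathbb EF$. Apply Cauchy--Schwarz.
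\end{proof}

\begin{lemma}\label{fresh}
Let $Q$ be of Wishart type. Fix $S$ with $|S|\le(1-c)m$ and a subspace $\cW$ of dimension at most $\log^2m$. Put $\tE=\cE(\tQ,S)$. The following hold w.o.p.

{\rm(a)} $\|\tQ\|+\|\tQ_{SS}^{-1}\|\le C$, and $|\langle u,\tE v\rangle|\le m^{-1/3}\|u\|\|v\|$ for $u,v\in\cW$.

{\rm(b)} $\|(\tE v)_T\|^2\le C(|T|/m)\log(3n/|T|)\|v\|^2$ for all $|T|\ge\sqrt m$ and $v\in\cW+\R^T$.

{\rm(c)} Suppose $|S|\ge cm$. Fix $T$ with $|T|\ge\sqrt m$, signs $\varsigma_i$ and a constant $M$. Then for all $v\in\cW$,
\[
\|(\tE v)_T\|^2\le C\frac{|T|}m\|v\|^2,\qquad\#\Big\{i\in T:\varsigma_i(\tE v)_i\ge\frac{M\|v\|}{\sqrt m}\Big\}\ge c_M|T| .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{tilt} we may drop the tilt. The norm bounds are standard, and they give $\|\tE\|\le C$. For a fixed unit vector $v$,
\[
v^\top\tE v=\|v_S\|^2\Big(\frac{\kappa m}{X_1}-1\Big)+\|v_{S^c}\|^2\Big(1-\frac{X_2}{\kappa m}\Big)-2\|v_S\|\|v_{S^c}\|\frac{X_3}{\sqrt{X_1}},
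\]
where $X_1\sim\chi^2_{m'-|S|+1}$, $X_2\sim\chi^2_{m'-|S|}$ and $X_3\sim\mathcal N(0,1)$. So $\P[|v^\top\tE v|>t]\le C\exp(-cmt^2)$ for $m^{-1/2}\le t\le1$. By a net argument, the compression of $\tE$ to a fixed $N$-dimensional subspace has norm at most $2t$, except with probability $C9^N\exp(-cmt^2)$. This gives (a) and the first part of (c). A union bound over $T$ gives (b).

For the count, again fix a unit vector $v$, and let $w$ have forcing $v$ with respect to $\tQ$. Put $U_0=\spn(P_Sv,P_{S^c}v)$, $U_1=\R^S\cap U_0^\perp$ and $U_2=\R^{S^c}\cap U_0^\perp$. Both $U_1$ and $U_2$ have dimension at least $cm$. Write $w=w_0+w_1$ with $w_j\in U_j$. We claim that the components of $\tE v$ in $U_1$ and $U_2$ have length at least $c$ w.o.p.

The first component is $\kappa w_1$. Since $\tQ w\perp U_1$, the vector $-Ww_1$ is the projection of $Ww_0$ onto $WU_1$. As $W|_{U_0}$ and $W|_{U_1}$ are independent, $\|w_1\|\ge c\|w_0\|$, and so $\|w_1\|\ge c\|w\|\ge c$. The second component is the projection of $-W^\top Ww$ onto $U_2$. Here $Ww$ is independent of $W|_{U_2}$, and $\|Ww\|\ge c\|w\|$. This proves the claim.

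By rotation invariance the two components have independent uniform directions, independent of their lengths. The component in $U_0$ has norm at most $m^{-1/3}$. So, w.o.p., $\tE v=a_1P_SG+a_2P_{S^c}G$ up to an error of norm $Cm^{-1/3}$, where $G$ is standard Gaussian and $a_j\asymp m^{-1/2}$. The error exceeds $m^{-1/2}$ in at most $Cm^{1/3}$ coordinates. Hoeffding's inequality gives the count for this $v$. A $1/m$-net of the unit sphere of $\cW$ extends it to all $v$.
\end{proof}

\begin{lemma}\label{algebra}
Let $Q=Z+L\tQ L$ as above, $\cE=\cE(Q,S)$ and $\tE=\cE(\tQ,S)$. If $w$ has forcing $e$ with respect to $Q$, then
\[
\cE e=\nu+\tE(e+p),\qquad\nu=(I-L)(\kappa w+\tQ Lw)-Zw,\qquad p=P_S\nu-\kappa(I-L)w .
\]
Moreover $e+p$ is the forcing of $Lw$ with respect to $\tQ$. In particular $\nu\in\cV$ and $p\in\cV+P_S\cV$. If $\|Q\|+\|\tQ\|\le C$, both have norm at most $C\|w\|$.
\end{lemma}
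\begin{proof}
Substitute $(\kappa I-Q)w=(\kappa I-\tQ)Lw+\nu$ in \eqref{ff}, and note that $Z\preceq Q$.
\end{proof}

\begin{lemma}\label{cond}
Let $Q$ be of Wishart type relative to $\cV$. Fix $e$ and $S$, with $|S|\le(1-c)m$ and $Q_{SS}$ almost surely invertible. Let $w$ have forcing $e$. Given $(w,Qw)$, the matrix $Q$ has the same form relative to $\cV+\spn(w,Qw)$, with at most one degree of freedom fewer and at most one determinant more.
\end{lemma}
\begin{proof}
If some $w$ satisfies $Lw=0$, $(Zw)_S=e_S$ and $\kappa w_{S^c}=e_{S^c}$, it is the solution for almost every $Q$, and nothing is revealed. Otherwise $Lw\ne0$. Then $w^\top(Q-Z)w>0$ almost surely, since $Lw$ lies in a fixed subspace of dimension less than $m'$.

First take a \emph{deterministic} $w$ with $Lw\ne0$ and no tilt, and put $v=Lw/\|Lw\|$. The Schur complement of $v^\top\tQ v$ in $\tQ$ is Wishart on $v^\perp$ with $m'-1$ degrees of freedom, and is independent of $\tQ v$. So, given $Qw$, the matrix $Q$ has the law $\mu_{w,Qw}$ of $Z'+L'\tQ'L'$, where $\tQ'\sim\mathbb W_{m'-1}$ and
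\[
Z'=Z+\frac{(Q-Z)ww^\top(Q-Z)}{w^\top(Q-Z)w},\qquad L'=\big(L(I-vv^\top)L\big)^{1/2}.
\]
The ranges of $Z'$ and $I-L'$ lie in $\cV+\spn(w,Qw)$.

Now let $w$ solve the system after independent $\mathcal N(0,t^2I)$ noise, with density $\varphi_t$, is added to $e_S$. Relative to the untilted law of $Q$ and Lebesgue measure, $(Q,w_S)$ has density proportional to $F\det(Q_{SS})\,\varphi_t((Qw)_S-e_S)$. The last factor is a function of $(w,Qw)$. So the conditional law of $Q$ is $\mu_{w,Qw}$ tilted by $F\det Q_{SS}$. This kernel does not depend on $t$. It is weakly continuous wherever $w^\top(Q-Z)w>0$ and its normalizing constant is positive. Both hold almost surely at the noiseless $(w,Qw)$, the second because $Q$ lies in the support of $\mu_{w,Qw}$. Letting $t\to0$ against bounded continuous test functions proves the claim.
\end{proof}

\section{Proofs for Section 2}\label{app:law}
\subsection*{Proof of Lemma \ref{transfer}}
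Write $\Psi=g{x^*}^\top+\Psi_0$, where $g=\Psi x^*$ and $\Psi_0$ is independent of $(g,y)$. Given $(a,O,g,y)$, the density of $aO\Psi_0$ is at most $a^{-mn}\le4$ times that of $\Psi_0$. The pair $(g',y')=(aOg,Oy/a)$ is rotation invariant, as is $(g,y)$ in model \eqref{lin}. It therefore suffices to compare the laws of
\[
X=\big(\|y'\|,\ \langle g',y'\rangle/\|y'\|,\ \|g'\|^2-\langle g',y'\rangle^2/\|y'\|^2\big).
\]
In model \eqref{model} the variables $u_i=y_ig_i$ are iid, with density at most twice the standard normal density. For three standard normal variables, the sum and the sum of squares have a bounded joint density. By convolution the same holds for $(\sum_iu_i,\sum_iu_i^2)$. Since $\|y'\|=\sqrt m/a$, the density of $X$ is at most $m^C$. With probability $1-Cm^{-D}$,
\[
|X_1-\sqrt m|\le1,\quad|X_2-c_*\sqrt m|\le C\sqrt{\log m},\quad|X_3-\sigma_*^2m|\le C\sqrt{m\log m}.
\]
In model \eqref{lin}, $X_1\sim\chi_m$, $X_2-c_*X_1\sim\mathcal N(0,\sigma_*^2)$ and $X_3\sim\sigma_*^2\chi^2_{m-1}$ are independent. Their density on this set is at least $m^{-C}$. \endproof

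\subsection*{Proof of Theorem \ref{law}}
Fix the signs of the solution and let $l=|S|$. Given $A$, we have $y=A_Sx_S+r$, where $r$ ranges over the affine space $A_S^\top r=d_S$. Hence $\mathrm dy=(\det Q_{SS})^{1/2}\,\mathrm dx_S\,\mathcal H^{m-l}(\mathrm dr)$. Write $A=rd^\top/\|r\|^2+U_rA'$, where the columns of $U_r$ are an orthonormal basis of $r^\perp$. The coarea formula for $(A_S,r)\mapsto A_S^\top r$, applied in each variable, gives
\[
(\det Q_{SS})^{-1/2}\,\mathcal H^{m-l}(\mathrm dr)\,\mathrm dA_S=\|r\|^{-l}\,\mathrm dA'_S\,\mathrm dr .
\]
Also $\mathrm dA_{S^c}=\|r\|^{l-n}\,\mathrm dd_{S^c}\,\mathrm dA'_{S^c}$. Therefore $\mathrm dA\,\mathrm dy=\det(Q_{SS})\|r\|^{-n}\,\mathrm dz\,\mathrm dr\,\mathrm dA'$. The density of $(A,y)$ is proportional to $\exp(-m\|A\|_F^2/2-\|r+Ah\|^2/(2\sigma_*^2))$, and
\[
\|A\|_F^2=\frac{\|d\|^2}{\|r\|^2}+\|A'\|_F^2,\qquad\|r+Ah\|^2=\frac{(\|r\|^2+d^\top h)^2}{\|r\|^2}+\|A'h\|^2 .
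\]
So, given $(z,r)$, the matrix $A'$ has iid $\mathcal N(0,\Gamma/m)$ rows, tilted by $\det Q_{SS}$. This is the second claim.

Integrating out $A'$ gives a constant times $(\det\Gamma)^{(m-1)/2}\,\mathbb E\det Q_{SS}$. For a standard Gaussian $(m-1)\times l$ matrix $G$, Bartlett's decomposition gives
\[
\mathbb E\det(vv^\top+G^\top G)=\frac{(m-1)!}{(m-l)!}\,(m-l+\|v\|^2).
\]
Apply this with $v=\sqrt m\,(\Gamma_{SS})^{-1/2}d_S/\|r\|$ to obtain \eqref{dens}. \endproof

\subsection*{Proof of Lemma \ref{margins}}
W.o.p., $\|A\|\le C$, $\|y\|\le C\sqrt m$, and
\begin{equation}\label{plain}
\|Q_{TT}-I\|^2\le C(|T|/m)\log(3n/|T|)\qquad\text{for }|T|\ge\sqrt m .
\end{equation}
Comparison with $x=0$ gives $\|\hat r\|\le\|y\|$ and $\|\hat x\|_1\le Cm$. Applying \eqref{plain} to the $cm$ largest entries of $\hat x$ gives $\|\hat x\|\le C(\|A\hat x\|+\|\hat x\|_1/\sqrt m)\le C\sqrt m$. If $|S|\ge cm$, then $\|\hat r\|\ge\|\hat d\|/\|A\|\ge c\sqrt m$. If $|S|<cm$, the same bound holds by a union bound over $S$ for the distance from $y$ to the range of $A_S$. So w.o.p. $(\hat z,\hat r)$ lies in
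\[
\Omega=\{\|x\|+\|d\|\le C\sqrt m,\ \|r\|\asymp\sqrt m\}.
\]
All points used below lie in such a region with larger constants. There, with $\ell_i=1+|d_i|+|h_i|$,
\[
B\asymp m,\qquad|\partial\Phi/\partial z_i|\le C\ell_i,\qquad\textstyle\sum_i\ell_i^2\le Cm .
\]
For (a), (b) and (d) we move one coordinate $z_i$, compare the values of \eqref{dens}, integrate, and sum over $i$. If probabilities satisfy $P_j\le P_{j+1}/2+\varpi$ for $j\le2N$, then $P_j\le2^{-N}+2\varpi$ for $j\le N$. We use this fact and its analogue for upper tails.

(a) Let $X=m-|S|$. On $\Omega\cap\{X=j\le m/2\}$ we have $\alpha\le C$, and at least $m/4$ indices in $S$ have $|z_i|+\ell_i\le C$. Moving one of them into $(-\alpha,\alpha)$ multiplies the density by at least $cm/(j+1)$. Hence
\[
(m/4)\,\P[X=j,\Omega]\le Cn\,\frac{j+1}m\,\P[X=j+1],
\]
and (a) follows.

(b) Let $t\le1/(4K)$ and $X=\#\{\xi_i\le t\}$. On $\Omega$, at most $Cmt^2$ indices have $\ell_i>1/t$. Any other index of margin at most $t$ can be moved away from its threshold, over an interval of length $c/\ell_i$ on which the margin exceeds $t$. The density and $\ell_i$ change by bounded factors. Since $\sum_i\ell_i\le Cm$,
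\[
(j+1-Cmt^2)\,\P[X=j+1,\Omega]\le Cmt\,\P[X=j].
\]
This gives (b) for dyadic $t$, hence for all $t\le1/(4K)$. Larger $t$ are trivial. For $t=m^{-D-1}$, summing over $j$ gives the bound on the smallest margin.

(d) Let $X$ be the count, and let $\Omega'$ be $\Omega$ intersected with the event (a). At most $m/4$ indices have $|\beta_i|>2$. So on $\Omega'\cap\{X=j\le m/4\}$ at least $m/4$ indices satisfy $|\beta_i|\le2$, $|z_i|\le C$ and $z_i\notin J_i$. Moving one of them into $J_i$ changes the density by a bounded factor. Hence
\[
(m/4)\,\P[X=j,\Omega']\le(C_M/t)(j+1)\,\P[X=j+1],
\]
and (d) follows.

(c) Fix $T$ and put $N=|T|$. As $\|h\|\le C\sqrt m$, we may assume $N\le cm$ and $\alpha^2N\le m$. Let $(z,r)\in\Omega'$. Let $z'$ agree with $z$ off $T$ and have $x'_i\in[\beta_i,\beta_i+1]$ on $T$. Such $z'_T$ fill a set of volume at least one. We have $\|d'\|^2\le\|d\|^2+\alpha^2N$ and $|d'^\top h'-d^\top h|\le\alpha\sqrt N(\|h_T\|+\sqrt N)$. The logarithmic term of $\Phi$ then gives
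\[
\Phi(z,r)-\Phi(z',r)\ge c\|h_T\|^2-C\alpha^2N .
\]
The other factors of \eqref{dens} change by at most $C^N$. Integrating over $z_T$ yields $\P[\|h_T\|\ge u,\Omega']\le\exp(C\alpha^2N-cu^2)$. Take a union bound over $T$. \endproof

\subsection*{Proof of Proposition \ref{rip}}
Condition on $(\hat z,\hat r)\in\Omega'$ satisfying Lemma \ref{margins}(c). By Theorem \ref{law}, $Q$ is of Wishart type relative to $\cV=\spn(\hat d,h)$. Here $Z=\hat d\hat d^\top/\|\hat r\|^2$, $L\succeq cI$, and $I-L=t\,hh^\top/m$ with $0\le t\le C$. For each $T$ with $|T|\le c'm$, the matrix $W$ is bounded below on $L\R^{S\cup T}$, except with probability $\exp(-cm)$. For small $c'$, a union bound and Lemma \ref{tilt} give the claim on $Q_{S'S'}$. In particular $\|\cE\|\le C$.

Let $N=|T|$. We may assume $N\le m$. Let $w$ have forcing $e\in\R^T$ with $\|e\|=1$. If $\alpha\le(m/N)^{1/4}$, then Lemmas \ref{algebra}, \ref{fresh}(b) and \ref{margins}(c) give
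\[
\|(\cE e)_T\|\le C\frac{\|\hat d_T\|+\|h_T\|}{\sqrt m}+C\sqrt{\frac Nm\log\frac{3n}N}\le C(N/m)^{1/4}.
\]
Otherwise $|S|\le\|\hat d\|^2/\alpha^2\le C\sqrt{Nm}$. As $w\in\R^{S\cup T}$ and $\|w\|\le C$, \eqref{plain} gives $\|((\kappa I-Q)w)_T\|\le C(N/m)^{1/5}$. \endproof

\section{Proof of Theorems \ref{local} and \ref{global}}\label{app:local}
We assume Lemma \ref{margins} and Proposition \ref{rip} at the penalty $\alpha$ and argue deterministically. Here $\kappa$ and $\cE$ belong to the optimal support, and $\hat\pi$ is the sign pattern of $\hat x$.

For a pattern $\pi\in\{-1,0,1\}^n$ let $M=\{i:\pi_i\ne\hat\pi_i\}$. Define its \emph{defect} $b$ by $b_i=|\hat x_i|$ if $\pi_i=0$, and $b_i=|\hat d_i-\alpha\pi_i|$ otherwise. Then $b=0$ off $M$ and $b_i\ge\min\{\xi_i,2\alpha\}$ on $M$. By Lemma \ref{margins}(b),
\begin{equation}\label{c1}
|M|\le Cm(\|b\|/\sqrt m)^{2/3}+C\sqrt m .
\end{equation}
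Checking the three values of $\pi_i$ shows that, for $\gamma'\in[c,1]$ and $v\in\R$,
\begin{equation}\label{c2}
\pi_i=\sgn_{\alpha'}(v)\quad\Longrightarrow\quad b_i\le C\big(|v-\gamma'\hat x_i-\hat d_i|+|\alpha'-\alpha|\big).
\end{equation}
Suppose $|M|\le cm$ and $|\alpha'-\alpha|\le\tau\alpha$. Then the least squares point $x$ with pattern $\pi$ and penalty $\alpha'$ is well defined. The vector $w=x-\hat x$ equals $-\hat x$ off $\mathrm{supp}\,\pi$, and $Qw=\hat d-\alpha'\pi$ on $\mathrm{supp}\,\pi$. Hence
\begin{equation}\label{c3}
\|w\|\le C(\|b\|+\tau\alpha\|\pi\|).
\end{equation}
Off $M$, the forcing of $w$ equals $(\alpha-\alpha')\hat\pi$, which has norm at most $C\tau\sqrt m$. So its field satisfies
\begin{equation}\label{c4}
\|f_T\|\le C(N/m)^{1/5}\|w\|+C\tau\sqrt m\qquad\text{if }N\ge\max\{|T\cup M|,\sqrt m\}.
\end{equation}

\begin{lemma}\label{three}
Let $\lambda$ be subcritical and put $R_j=\|x^j-\hat x\|/\sqrt m$. Let $x^1,x^2,x^3$ be obtained from $x^0$ by steps at penalties $\alpha_j$ with $|\alpha_j-\alpha|\le\tau\alpha$. If $R_0\le c_0\alpha$ and $\tau\le c_0$, then the steps are well defined, their defects satisfy $\|b^j\|\le C(R_0+\tau)\sqrt m$, and
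\[
R_1,R_2\le C(R_0+\tau),\qquad R_3\le R_0/4+C\tau .
\]
If $\tau=0$, then also $R_3\le C(R_0^{2/15}+m^{-1/10})R_0$.
\end{lemma}
\begin{proof}
Since $\|\gamma x^0+d^0\|\le C(1+R_0)\sqrt m$, the supports of $\pi^1$ and $\hat\pi$ have size at most $C(1+R_0)^2m/\alpha^2$. So \eqref{c2} gives the bound on $b^1$. With \eqref{c1} we get $|M_1|\le C\vartheta m$, where
\[
\vartheta=\min\{(R_0+\tau)^{2/3},\ (1+R_0)^2/\alpha^2\}+m^{-1/2}.
\]
Either $R_0\le\sqrt{c_0}$ or $(1+R_0)/\alpha\le2\sqrt{c_0}$, so $\vartheta$ is small. Then \eqref{c3} bounds $R_1$. The same estimates follow for $j=2,3$.

Let $\zeta^j=\kappa x^j+d^j$ and $\hat\zeta=\kappa\hat x+\hat d$. Then $f^j=\zeta^j-\hat\zeta$ is the field of $x^j-\hat x$. We claim that
\begin{equation}\label{c5}
b_i^3\le C(|f_i^1|+|f_i^2|+\tau\alpha).
\end{equation}
If $\pi^2_i=0$, this is \eqref{c2}. By symmetry let $\pi_i^2=1$. Subcriticality gives $\gamma/\kappa\le2-2\delta$.

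If $\zeta^2_i\ge0$, then $\gamma x_i^2+\alpha_2\ge-(1-2\delta)\alpha_2$, so $\pi_i^3\ne-1$. Hence $\pi_i^3=\sgn_{\alpha'}(\zeta_i^2)$ with $\alpha'=\alpha_2+(\kappa/\gamma)(\alpha_3-\alpha_2)$, and \eqref{c2} applies.

If $\zeta_i^2<0$, use $\gamma x_i^1+d_i^1>\alpha_2$. When $x_i^1=0$ this gives $\zeta_i^1>\alpha_2$. Otherwise $|d_i^1|=\alpha_1$, and
\[
\zeta_i^1\ge(\kappa/\gamma)\alpha_2-|1-\kappa/\gamma|\alpha_1\ge c\alpha .
\]
In both cases $|f_i^1|+|f_i^2|\ge c\alpha$. If $\pi_i^3\ne0$, then $b_i^3\le2\alpha$. If $\pi_i^3=0$, then $|\zeta_i^2|\le C\alpha$ and $\kappa b_i^3\le|\hat\zeta_i|\le C\alpha+|f_i^2|$. This proves \eqref{c5}.

Now apply \eqref{c4} with $T=M_3$, and then \eqref{c3}. We obtain $R_3\le C(\vartheta^{1/5}+\tau)R_0+C\tau$, which gives both assertions.
\end{proof}

The minimizer $\hat x(\alpha')$ is a fixed point of the step at $\alpha'$, and it is continuous in $\alpha'$. So Lemma \ref{three} also gives, for subcritical $\lambda$,
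\begin{equation}\label{lip}
\|\hat x(\alpha')-\hat x(\alpha)\|\le C\tau\sqrt m\qquad\text{if }|\alpha'-\alpha|\le\tau\alpha,\ \tau\le c .
\end{equation}

\subsection*{Proof of Theorem \ref{local}}
(i) Iterate Lemma \ref{three} with $\tau=0$. After $C+C\log(1+R)$ steps the distance is below any prescribed constant. From then on, three steps take a distance $R'$ to at most $\max\{R'^{16/15},m^{-1/11}R'\}$. So the distance falls below $m^{-D-2}$ in the stated number of steps. The next defect is then smaller than $\min_i\xi_i$ and $2\alpha$. It therefore vanishes, and the next iterate is $\hat x$.

(ii) Now $|S|\ge m/2$, so $\alpha\le C$. Also $\gamma/\kappa\ge2/(1-2\delta)$. By Lemma \ref{margins}(d) there is $i_0$ with $|\hat z_{i_0}|\le\delta\alpha$. Consider the patterns with $\pi_{i_0}\ne0$ whose defect off $i_0$ has norm at most a small constant $c'$. We show that PDAS maps this family into itself.

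For such a pattern $\|b\|\le C$, so $\|x-\hat x\|\le C$ by \eqref{c3}. The next defect is bounded too, by \eqref{c2}. By \eqref{c1} both mismatch sets have size at most $Cm^{2/3}$. By \eqref{c4} the field $f$ of $x-\hat x$ has norm at most $Cm^{-1/15}$ on every set of that size.

If $\pi_{i_0}=1$, then $\kappa x_{i_0}=\hat d_{i_0}+f_{i_0}-\alpha<-(1-2\delta)\alpha$. So $\gamma x_{i_0}<-2\alpha$, and the next sign is $-1$. The case $\pi_{i_0}=-1$ is symmetric. If $i\ne i_0$ and $\pi_i\ne0$, then $\kappa\pi_ix_i\ge-c'-|f_i|$, so $\pi_ix_i>-2\alpha$. Thus for every $i\ne i_0$ the next sign is $\sgn_\alpha(\kappa x_i+d_i)$. By \eqref{c2}, the next defect off $i_0$ has norm at most $Cm^{-1/15}\le c'$.

Take for $x^0$ the least squares point of $\hat\pi$ with entry $i_0$ changed to $1$. All iterates have $|d_{i_0}|=\alpha$, so none equals $\hat x$. \endproof

\subsection*{Proof of Theorem \ref{global}}
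Put $\tau=1-\rho$ and $\mu_j=\lambda\rho^{-3j}$. Since $\|\Psi^\top y/m\|_\infty\le C$ w.o.p., at most $Cm\log m$ of the $\mu_j$ are needed. By a union bound, Lemma \ref{three} holds at each of them.

Let $3J$ be the least multiple of three with $\rho^{3J}\lambda_0\le\lambda$. Split the first $3J$ steps into blocks of three, labelled $j=J-1,\dots,0$. The penalties in block $j$ lie in $[\rho^3\mu_j,\rho^{-2}\mu_j]$. Let $R^{(j)}$ be the distance to $x_{\mu_j}$ at the start of block $j$, in the original units. By Lemma \ref{three} and \eqref{lip},
\[
R^{(j)}\le c_0\sqrt m\,\mu_j\quad\Longrightarrow\quad R^{(j-1)}\le R^{(j)}/4+C\tau\le c_0\sqrt m\,\mu_{j-1},
\]
provided $c_1$ is small. For the first choice of $\lambda_0$ we have $x_{\lambda_0}=0$. The initial distance is then at most $C\tau$, and all distances stay at most $C\tau$. For the second choice the initial distance is at most $C$, which is admissible if $C_0$ is large. In both cases, including $J=0$, the point $x^{3J}$ satisfies the hypothesis of Theorem \ref{local}(i) with $R\le C$. \endproof

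\section{Proof of Theorem \ref{sharp}}\label{app:sharp}
Put $\tau=1-\rho$, $\alpha_0=\alpha/\rho$ and $\omega=10^{-4}$. Hats refer to the target penalty $\alpha$. Let $x^0,d^0,r^0$ be the solution data at $\alpha_0$, and in this appendix let $h=x^0-\beta$. We use Lemma \ref{margins} at both penalties and Proposition \ref{rip} at $\alpha$. The constant $c_2$ is chosen last, and no constant depends on the step number.

Let $x^k$ be the iterates, with patterns $\pi^k$ and active sets $S_k$. By \eqref{lip} and Lemma \ref{three}, they stay within $C\tau\sqrt m$ of $\hat x$. By \eqref{c1} and Lemma \ref{margins}(a),(d),
\[
cm\le|S_{k+1}|\le(1-c)m,\qquad\kappa_k:=1-|S_{k+1}|/m\ge\gamma/2+\delta/2 .
\]
Moreover $|\kappa_k-\kappa_j|\le\delta/2$ and $\|\cE(Q,S_{k+1})\|\le C$.

Let $w^k=x^{k+1}-x^k$, with field $f^k$ and forcing $e^k$ relative to $S_{k+1}$. Put
\[
\theta_k=\|e^k\|/\sqrt m,\qquad\zeta^k=\kappa_kx^k+d^k,\qquad\cD_k=\{i:\pi_i^{k+1}\ne\pi_i^k\}.
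\]
Then $e^k=d^k-\alpha\pi^{k+1}$ on $S_{k+1}$ and $e^k=-\kappa_kx^k$ elsewhere. Also
\begin{equation}\label{d0}
\kappa_kx^{k+1}+d^{k+1}=\zeta^k+f^k .
\end{equation}
For $k\ge1$, $e^k$ is supported on $\cD_k$. For $k=0$ we have $|e^0_i|\le\alpha_0-\alpha$, with equality on $S_0$, so $\theta_0\asymp\tau$. We shall prove that
\begin{equation}\label{rec}
c\,\theta_k^{3/2}\le\theta_{k+1}\le\theta_k^{3/2}\log(1/\theta_k)\qquad\text{as long as }\theta_k\ge m^{-\omega/2}.
\end{equation}

This implies the theorem. Indeed, \eqref{rec} gives $\log(1/\theta_k)\asymp(3/2)^k\log(1/\tau)$. So the first $k$ with $\theta_k<m^{-\omega/2}$ equals $\log_{3/2}(\log m/\log(1/\tau))+\mathcal O(1)$. Earlier iterates have nonzero forcing, so they differ from $\hat x$. At this $k$, the bound \eqref{d7} below, or \eqref{lip} if $k=0$, gives $\|x^k-\hat x\|\le m^{1/2-c}$. By Theorem \ref{local}(i), boundedly many steps remain.

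\subsection*{Step 1. Conditioning}
Let $\mathcal F_k$ be generated by $(x^0,d^0,r^0)$ and $(w^j,Qw^j)_{j<k}$. Let $\cV_k$ be the span of the list
\begin{equation}\label{list}
\frac{d^0}{\sqrt m},\ \frac h{\sqrt m},\ \frac{w^0}{\|e^0\|},\ \frac{f^0}{\|e^0\|},\ \dots,\ \frac{w^{k-1}}{\|e^{k-1}\|},\ \frac{f^{k-1}}{\|e^{k-1}\|}.
\end{equation}
The objects $S_{k+1}$, $e^k$ and $\zeta^k$ are $\mathcal F_k$-measurable. By Theorem \ref{law} and Lemma \ref{cond}, for $k\le\log m$ the conditional law of $Q$ is of Wishart type relative to $\cV_k$. Apply Lemma \ref{fresh} with $S=S_{k+1}$ and with $\cW$ the smallest $P_S$-invariant space containing $\cV_k$ and $e^k$. By Lemma \ref{algebra},
\begin{equation}\label{d1}
f^k=g+\nu,\qquad g=\tE(e^k+p),\qquad\nu\in\cV_k,\quad p\in\cW,\quad\|\nu\|+\|p\|\le C\|e^k\| .
\end{equation}
We use Lemma \ref{fresh}(c) for at most $n+3$ sets, with signs, all $\mathcal F_k$-measurable.

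These events can be arranged for all $\gamma$ at once. Given $\mathcal F_k$, the pattern $\pi^{k+1}$ takes at most $n+1$ values as $\gamma$ varies. Number them measurably. Each fixed sequence of choices defines an adapted process, which we stop when $|S_{k+1}|\notin[cm,(1-c)m]$. There are at most $(n+1)^{1+\log m}$ sequences, so a union bound applies. The rest of the proof is deterministic.

\subsection*{Step 2. The induction}
We measure flatness by the two norms
\[
\|v\|_*=\max_{|T|\ge\sqrt m}\frac{\|v_T\|}{\sqrt m\,(|T|/m)^{1/2-\omega}},\qquad\|v\|_\psi=\max_{|T|\ge\sqrt m}\frac{\|v_T\|}{\sqrt{|T|\log(3n/|T|)}} .
\]
They satisfy $\|v\|_*\le C\|v\|_\psi\le C\|v\|_\infty$. We have $\|d^0\|_\psi+\|h\|_\psi\le C$ by Lemma \ref{margins}(c), and $\|g\|_\psi\le C\theta_k$ by Lemma \ref{fresh}(b). Along with \eqref{rec} we prove:
\begin{itemize}
\item[(H1)] $|\cD_{k+1}|\le m\theta_k\log(1/\theta_k)$;
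\item[(H2)] $\|f^k\|_*+\|e^{k+1}\|_*\le C\theta_k$, $\|f^k\|_\psi\le\theta_k^{1/4}$ and $\|e^{k+1}\|_\psi\le C$;
\item[(H3)] each vector in the list \eqref{list} for $\cV_{k+1}$ is at distance at least $c$ from the span of its predecessors.
\end{itemize}
For the first two vectors, (H3) follows from Lemma \ref{margins}(d). It provides $cm$ coordinates with $d_i^0=\alpha_0$ and $h_i\in[3,4]$, and $cm$ with $d_i^0=\alpha_0$ and $h_i\in[5,6]$.

Fix $k$ with $\theta_k\ge m^{-\omega/2}$, and assume all claims for smaller indices. Write $\theta=\theta_k$, $e=e^k$, $S=S_{k+1}$ and $\cE=\cE(Q,S)$.

\subsection*{Step 3. The memory term $\nu$}
If $k=0$, then $\nu$ is a combination of $d^0$ and $h$ with coefficients at most $C\theta$. So $\|\nu\|_\psi\le C\theta$. Also $\|e+p\|\asymp\|Lw^0\|\asymp\|e\|$, because $L\succeq cI$. For later steps we have the following.

\begin{lemma}\label{memory}
If $k\ge1$, then $\|\nu\|_*\le\theta^{1.03}$, $\|\nu\|_\psi\le\theta^{1/4}/2$ and $\|e+p\|\ge\|e\|/2$.
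\end{lemma}
\begin{proof}
Put $s=\theta_{k-1}$ and $\Lambda=s^{-2\omega}$. Since $\theta_j$ decays doubly exponentially, $\Lambda$ exceeds $C^k$ and any fixed power of $\log(1/s)$. By (H3), the coefficients of any $v\in\cV_k$ in the basis \eqref{list} have absolute sum at most $C^k\|v\|\le\Lambda\|v\|$.

Recall that $\kappa_jw^j=e^j+P_{S_{j+1}}f^j$. By (H2) and \eqref{rec}, each basis vector $u$ has $\sqrt m\|u\|_*\le C$, except that
\begin{equation}\label{d2}
\frac{\sqrt m\,\|w^j\|_*}{\|e^j\|}\le\frac{C\theta_{j-1}}{\theta_j}\le C\theta_{j-1}^{-1/2}\le\Lambda s^{-\frac12(2/3)^{k-j}},\qquad1\le j\le k-1 .
\end{equation}
Let $\cD_{\ge j}=\cD_j\cup\dots\cup\cD_k$. By (H1), $|\cD_{\ge j}|\le2m\theta_{j-1}\log(1/\theta_{j-1})$. So for every $v$,
\begin{equation}\label{d3}
\|v_{\cD_{\ge j}}\|\le\Lambda\sqrt{m\theta_{j-1}}\,\|v\|_*,\qquad1\le j\le k .
\end{equation}
As $e$ is supported on $\cD_k$, these bounds give
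\begin{equation}\label{d4}
|\langle e,v\rangle|\le\Lambda^3s^{1/6}\|e\|\|v\|\qquad\text{for }v\in\cV_k .
\end{equation}

Apply Lemma \ref{algebra} to the forcing $\nu$. It gives $\cE\nu=\nu'+\tE(\nu+p')$ with $\nu'\in\cV_k$, $p'\in\cW$ and $\|\nu'\|+\|p'\|\le C\|\nu\|$. Since $\cE$ is symmetric,
\[
\|\nu\|^2=\langle e,\nu'\rangle+\langle e,\tE(\nu+p')\rangle-\langle g,\nu\rangle .
\]
By \eqref{d4} and Lemma \ref{fresh}(a), $\|\nu\|\le\Lambda^4s^{1/6}\|e\|$. The formula for $p$ and \eqref{d4} now give $|\langle e,p\rangle|\le\|e\|^2/2$, which proves the third assertion. Every basis vector has $\psi$-norm at most $C/(s\sqrt m)$. So $\|\nu\|_\psi\le C\Lambda\theta/s\le\theta^{1/4}/2$, which is the second.

For the first assertion, the most recent $w^j$ need a finer estimate. Let $a_j$ be the coefficient of $w^j$ in $\nu$, and put
\[
\nu_j=\sum_{l=j}^{k-1}a_lw^l,\qquad B_j=\|\nu-\nu_j\|_*,\qquad j_0=\max\{1,k-3\}.
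\]
Then $B_k=\|\nu\|_*$. By \eqref{d2}, $B_{j_0}\le\Lambda^6s^{1/6-8/81}\theta=\Lambda^6s^{11/162}\theta$.

Fix $j_0\le j<k$. Let $\tilde f$ and $\tilde e$ be the field and forcing of $\nu_j$ relative to $S$. Then $\tilde e\in\cW$ and $\|\tilde e\|\asymp\|\nu_j\|$. Off $\cD_{\ge j}$ the patterns $\pi^j,\dots,\pi^{k+1}$ agree, so $\tilde e$ is supported on $\cD_{\ge j}$. Moreover
\[
(\kappa_kI-Q)w^l=f^l+(\kappa_k-\kappa_l)w^l,\qquad|\kappa_k-\kappa_l|\le|\cD_{\ge l+1}|/m ,
\]
and so this vector has $*$-norm at most $C\theta_l$. Hence $\sqrt m\|\tilde f\|_*\le\Lambda\|\nu_j\|$. By \eqref{d3} and $\theta_{j-1}\le Cs^{8/27}$,
\[
\kappa_k\langle\nu_j,\tilde e\rangle=\|\tilde e\|^2+\langle P_S\tilde f,\tilde e\rangle\ge\|\tilde e\|^2/2 .
\]
On the other hand, symmetry of $\cE$ gives $\langle f^k,\tilde e\rangle=\langle e,\tilde f\rangle$. Therefore
\[
\langle\nu_j,\tilde e\rangle=\langle e,\tilde f\rangle-\langle g,\tilde e\rangle-\langle\nu-\nu_j,\tilde e\rangle .
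\]
Bound the outer terms by \eqref{d3} and the middle term by Lemma \ref{fresh}(a). We obtain
\[
\|\nu_j\|\le\Lambda^3\sqrt m\,\big(\theta\sqrt s+\sqrt{\theta_{j-1}}\,B_j\big).
\]
Since $|a_j|\|e^j\|\le\Lambda\|\nu_j\|$, \eqref{d2} gives $B_{j+1}\le\Lambda^6(s^{1/6}\theta+B_j)$. After at most three such steps, $B_k\le\Lambda^{25}s^{11/162}\theta\le s^{0.06}\theta\le\theta^{1.03}$.
\end{proof}

For every $k\ge0$ we now have the bounds on $f^k$ in (H2), and also
\begin{equation}\label{d5}
\|f_T^k\|\le C\theta\sqrt{N\log(1/\theta)}\qquad\text{if }N\ge\max\{|T|,m\theta\}.
\end{equation}
By Lemma \ref{fresh}(c), applied to $S$ and $S^c$, the vectors $P_Sg$ and $P_{S^c}g$ have norm at least $c\|e\|$. By Lemma \ref{fresh}(a), their projections onto $\cW$ have norm at most $Cm^{-1/3}\|e\|$. Modulo $\cW$ we have $\kappa_kw^k\equiv P_Sg$ and $f^k\equiv g$. This proves (H3).

\subsection*{Step 4. Sign jumps}
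Call $i$ \emph{irregular} if $\pi_i^{k+1}\ne\sgn_\alpha(\zeta_i^k)$, and let $\mathcal J$ be the set of such $i$. It is empty for $k=0$. If $i\in\mathcal J$, then $\pi_i^k\ne0$, say $\pi_i^k=1$, and $-x_i^k$ lies between $2\alpha/\gamma$ and $2\alpha/\kappa_k$. Thus $|\zeta_i^k|\le C$ and $\kappa_{k-1}x_i^k+d_i^k\le0$. As in Lemma \ref{three}, $\pi_i^k=1$ forces $\zeta_i^{k-1}\ge c$. So $|f_i^{k-1}|\ge c$ by \eqref{d0}. The $\psi$-bound in (H2) then gives
\begin{equation}\label{d6}
|\mathcal J|\le\max\{\sqrt m,\ 3n\exp(-c\theta_{k-1}^{-1/2})\}\le m\theta^{1/\omega}.
\end{equation}
In particular $\|\mathbf 1_{\mathcal J}\|_*\le\theta$. From \eqref{d0} and the formula for the forcing,
\[
|e_i^{k+1}|\le C|f_i^k|+C\,\mathbf 1_{\mathcal J}(i).
\]
This completes (H2).

\subsection*{Step 5. The upper bound}
Let $b$ and $M$ be the defect and mismatch set of $\pi^{k+1}$, and let $N=\max\{|M|,m\theta\}$. Put $\hat\zeta=\kappa_k\hat x+\hat d$. Then
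\[
\hat\zeta=\zeta^k+f^k+f',\qquad f'=(\kappa_kI-Q)(\hat x-x^{k+1}).
\]
The number $\kappa_k$ differs from the value of $\kappa$ at the optimal support by at most $|M|/m$. So \eqref{c3} and \eqref{c4} give
\begin{equation}\label{d8}
\|f'\|\le C\|b\|,\qquad\|f'_T\|\le C\big((|T|+N)/m\big)^{1/5}\|b\| .
\end{equation}
By \eqref{c2} for regular $i$, and by $|\zeta_i^k|\le C$ on $\mathcal J$, we have $b_i\le C|f_i^k+f_i'|+C\mathbf 1_{\mathcal J}(i)$. Take norms over $M$. Since $N/m$ is small, the term $f'$ is absorbed. Then \eqref{d5} and \eqref{d6} give $\|b\|\le C\theta\sqrt{N\log(1/\theta)}$. Combining this with \eqref{c1} gives $N\le Cm\theta\sqrt{\log(1/\theta)}$. Hence
\begin{equation}\label{d7}
\|x^{k+1}-\hat x\|\le C\|b\|\le C\sqrt m\,\theta^{3/2}\log^{3/4}(1/\theta).
\end{equation}
By Lemma \ref{three}, the same bound holds for $x^{k+2}$ and its defect. Since $\|e^{k+1}\|\le C\|w^{k+1}\|$, the upper bound in \eqref{rec} follows. So does (H1), by \eqref{c1}.

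\subsection*{Step 6. The lower bound}
Put $u_i=||\zeta_i^k|-\alpha|$. We claim that there is an $\mathcal F_k$-measurable set $T$ with $|T|\ge cm\theta$ on which $u_i\le C\theta$, and on which $|\nu_i|\le C\theta$ with at most $m\theta^{1.04}$ exceptions.

For $k=0$, take $T=\{i:|\beta_i|\le2,\ 0<x_i^0\le\tau\}$ and use Lemma \ref{margins}(d).

Let $k\ge1$. By Lemma \ref{memory}, $\nu$ has squared norm at most $m\theta^{3.04}$ on every set of size $\lceil m\theta\rceil$. So $|\nu_i|>\theta$ for at most $m\theta^{1.04}$ indices. By \eqref{d7} and the first bound in \eqref{d8}, the set $\{|f_i'|>\theta\}$ has size at most $Cm\theta\log^{3/2}(1/\theta)$. The second bound in \eqref{d8}, applied to this set, improves this to $m\theta^{1.3}$. Put $\hat u_i=||\hat\zeta_i|-\alpha|\in[c\xi_i,\xi_i]$. Outside at most $2m\theta^{1.04}$ exceptional indices,
\[
|u_i-\hat u_i|\le|g_i|+2\theta .
\]

The sets $T_l=\{u_i\le2^l\theta\}$, $l\ge0$, are $\mathcal F_k$-measurable. So Lemma \ref{fresh}(c) gives $\|g_{T_l}\|^2\le C\theta^2(|T_l|+\sqrt m)$. If $|T_l|\ge\sqrt m$, then at least half of $T_l$ has $|g_i|\le C\theta$. By Lemma \ref{margins}(b), it follows that $|T_l|\le C2^lm\theta$ for all $l$.

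By Lemma \ref{margins}(d), used for dyadic $t$, at least $cm\theta$ indices have $\hat u_i\le\theta$. A nonexceptional one in $T_l\setminus T_{l-1}$ has $|g_i|\ge(2^{l-1}-3)\theta$. For $l\ge4$ there are at most $C2^{-l}m\theta$ of these. Summing over $l$, we find a constant $l_0$ with $|T_{l_0}|\ge cm\theta/2$. This proves the claim.

For $i\in T$, let $\varsigma_i$ point from $\zeta_i^k$ across the nearer of $\pm\alpha$. Apply Lemma \ref{fresh}(c) with a large constant $M$, and recall that $\|e+p\|\ge c\theta\sqrt m$. For at least $cm\theta$ regular indices, $\zeta_i^k+f_i^k$ lies on the other side of that threshold, at distance at least $\theta$ from it. By \eqref{d0}, each of them has $|e_i^{k+1}|\ge c\theta$. Hence $\theta_{k+1}\ge c\theta^{3/2}$. This proves \eqref{rec} and closes the induction. \endproof

\begin{thebibliography}{99}
\bibitem{BM} M. Bayati and A. Montanari, \emph{The dynamics of message passing on dense graphs, with applications to compressed sensing}, IEEE Trans. Inform. Theory, 57 (2011).
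\bibitem{BG} I. Ben Gharbia and J. C. Gilbert, \emph{Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix}, Math. Program., 134 (2012).
\bibitem{Bol} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys., 325 (2014).
\bibitem{BB} P. Boufounos and R. Baraniuk, \emph{1-bit compressive sensing}, Proc. CISS, 2008.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, \emph{The gradient complexity of linear regression}, Proc. COLT, 2020.
\bibitem{CW} A. Carbery and J. Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett., 8 (2001).
\bibitem{CMW} M. Celentano, A. Montanari and Y. Wei, \emph{The Lasso with general Gaussian designs with applications to hypothesis testing}, arXiv:2007.13716.
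\bibitem{CHR} F. E. Curtis, Z. Han and D. P. Robinson, \emph{A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization}, Comput. Optim. Appl., 60 (2015).
\bibitem{FJL} Q. Fan, Y. Jiao and X. Lu, \emph{A primal dual active set algorithm with continuation for compressed sensing}, arXiv:1312.7039.
\bibitem{HIK} M. Hinterm\"uller, K. Ito and K. Kunisch, \emph{The primal-dual active set strategy as a semismooth Newton method}, SIAM J. Optim., 13 (2002).
\bibitem{HU} M. Hinterm\"uller and M. Ulbrich, \emph{A mesh-independence result for semismooth Newton methods}, Math. Program., 101 (2004).
\bibitem{SNAP} J. Huang, Y. Jiao, X. Lu, Y. Shi and Q. Yang, \emph{SNAP: A semismooth Newton algorithm for pathwise optimization with optimal local convergence rate and oracle properties}, arXiv:1810.03814.
\bibitem{HJLZ} J. Huang, Y. Jiao, X. Lu and L. Zhu, \emph{Robust decoding from 1-bit compressive sampling with least squares}, arXiv:1711.01206.
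\bibitem{JP} J. J. J\'udice and F. M. Pires, \emph{A block principal pivoting algorithm for large-scale strictly monotone linear complementarity problems}, Comput. Oper. Res., 21 (1994).
\bibitem{KR} K. Kunisch and F. Rendl, \emph{An infeasible active set method for quadratic problems with simple bounds}, SIAM J. Optim., 14 (2003).
\bibitem{LS} Y. Li and Y. Singer, \emph{The well tempered Lasso}, arXiv:1806.03190.
\bibitem{MY} J. Mairal and B. Yu, \emph{Complexity analysis of the Lasso regularization path}, arXiv:1205.0079.
\bibitem{MM} L. Miolane and A. Montanari, \emph{The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning}, arXiv:1811.01212.
\bibitem{PV} Y. Plan and R. Vershynin, \emph{The generalized Lasso with non-linear observations}, arXiv:1502.04071.
\bibitem{SS} T. Schmelzer and M. Stoll, \emph{Goldfarb--Idnani revisited: Invariants, certificates, and the limits of guessing}, arXiv:2608.30933.
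\bibitem{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi, \emph{LASSO with non-linear measurements is equivalent to one with linear measurements}, Proc. NIPS, 2015.
\bibitem{Tib} R. J. Tibshirani, \emph{The Lasso problem and uniqueness}, arXiv:1206.0313.
\bibitem{Ulb} M. Ulbrich, \emph{Semismooth Newton methods for operator equations in function spaces}, SIAM J. Optim., 13 (2002).
\bibitem{Ver} R. Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, arXiv:1011.3027.
\bibitem{XZ} L. Xiao and T. Zhang, \emph{A proximal-gradient homotopy method for the sparse least-squares problem}, SIAM J. Optim., 23 (2013).
\bibitem{Zhou} Q. Zhou, \emph{Monte Carlo simulation for Lasso-type problems by estimator augmentation}, J. Amer. Statist. Assoc., 109 (2014).
\end{thebibliography}
\end{document}
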